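# Exact Convergence Region and Global Acceleration of Momentum-Based Unfolding for Massive Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded proximal gradient networks for joint activity detection and channel estimation (JADCE) combine a minimax concave penalty (MCP) with heavy-ball momentum. Existing acceleration guarantees apply only after the active devices have been found, when the network is linear. We ask how much momentum the nonlinear network can carry, and whether it helps. Let $\gamma,\beta,\theta,\eta$ be the step-size, momentum, threshold and concavity, and let $C$ bound the curvature of the loss. When the curvature bound exceeds the concavity of the penalty, we prove that the network converges on every problem if and only if $\beta+2\theta\eta<1$ and $\gamma C+2\theta\eta<2(1+\beta)$. Earlier theory required $2(1-\beta)$ in the second inequality. The larger region permits global acceleration on the nonconvex problem, with constant parameters and no restarts or inner loops. Under a restricted eigenvalue condition, the network converges to the oracle channel estimate at an accelerated linear rate.

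## I. Introduction

In grant-free random access, the base station must infer from non-orthogonal pilots which devices are active and what their channels are. This is a row-sparse recovery problem, and unfolded thresholding networks solve it at low cost. The authors in [2] reduced such networks to one precomputed weight matrix and a few scalars per layer, and the authors in [3] added Polyak's heavy-ball momentum [4]. Zou, Zhou, Chen and Eldar [1] combined these ideas with the MCP [5] in a network termed ALPGM-MM.

The accelerated rates in [1], [3] begin only after the support has been identified, and the proof in [1] keeps the momentum at zero until then. It also needs a coherence condition that admits $O(\sqrt L)$ active devices for pilot length $L$. A trained network, however, applies momentum while its support is still changing.

General optimization theory offers little support for this practice. The iteration is an instance of iPiano [6], [7]. For a $\nu$-weakly convex penalty, its bounded trajectories are known to converge when

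$$\gamma(C+\nu)<2(1-\beta).\tag{1}$$

The case $\beta=0$ is treated in [8]. Along flat directions the effective step-size is $\gamma/(1-\beta)$, so (1) cancels the gain from momentum. For general smooth losses this obstruction is real: the heavy-ball method can cycle [9], and no constant tuning accelerates on all smooth strongly convex functions [10]. An accelerated rate for strongly convex composite problems was stated in [11], but [10] excludes it for general losses. Local acceleration is established in [12].

We show that the obstruction disappears for a least-squares loss, even with a nonsmooth and nonconvex penalty. Our contributions are as follows.

- We determine the exact set of constant parameters for which ALPGM-MM always converges. Neither incoherence nor boundedness of the iterates is assumed.
- We prove that momentum accelerates the nonconvex iteration globally, and that no learned parameters can improve the order of our bound.
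- We deduce accelerated linear convergence to the oracle channel estimate, in a regime that includes order $L/\log N$ active devices out of $N$.
- For the group LASSO, we give a momentum schedule whose guarantee is asymptotically four times smaller than that of FISTA [13] and half that of OptISTA [14].

The main tool is an energy defined on two consecutive layers. It combines the classical leapfrog energy with the two-step Lyapunov function of symmetric neural networks [15]. We also borrow the Moreau-envelope measure of stationarity from [16], its evaluation at an extrapolated point from [17], and the counting of nonzero coefficients at critical points from [18].

Section II describes the model. Section III states the results, Section IV compares them with earlier guarantees, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|X\|_A^2=\langle X,AX\rangle$. The limiting subdifferential is $\partial$.

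## II. System Model and Problem Formulation

### A. System Model

A base station with $M$ antennas serves $N$ devices with pilots of length $L$. In real form it observes $\tilde Y=\tilde SX^*+\tilde Z$, where $\tilde S\in\mathbb R^{2L\times2N}$ is the pilot matrix, $\tilde Z$ is noise, and $X^*\in\mathbb R^{2N\times M}$ has at most $s$ nonzero rows.

ALPGM-MM uses the weight $B=\tilde S^{\mathsf T}G^{\mathsf T}G$ for a precomputed matrix $G$. We write $D=G\tilde S$, $\hat Y=G\tilde Y$ and $A=B\tilde S=D^{\mathsf T}D$, and assume $\|A\|_{\rm op}\le C$. Below, $D$ may be any real matrix.

### B. Problem Formulation

For $\lambda>0$ and $\eta\ge0$, the group MCP objective is $F=f+g$, where

$$f(X)=\tfrac12\|DX-\hat Y\|^2,\qquad g(X)=\lambda\sum_i g_\eta(\|X_{i,:}\|).$$

With $b=1/(2\eta)$, we have $g_\eta(z)=z-\eta z^2$ for $z\le b$ and $g_\eta(z)=b/2$ otherwise. The case $\eta=0$, $b=\infty$ is the group LASSO.

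Put $\nu=2\lambda\eta$. Since $g_\eta(z)+\eta z^2$ is convex and nondecreasing, $g+\frac\nu2\|\cdot\|^2$ is convex. Hence

$$g(Z)\ge g(X)+\langle u,Z-X\rangle-\tfrac\nu2\|Z-X\|^2\qquad\text{for all }u\in\partial g(X).\tag{2}$$

A point $X$ is *critical* if $0\in\partial F(X)$.

### C. Proximal Gradient Network With Momentum

Let $\gamma>0$, $\beta\ge0$, $\theta=\lambda\gamma$ and $2\theta\eta=\gamma\nu<1$. Starting from $X^{-1}=X^0$, ALPGM-MM computes

$$X^{k+1}=P_{\theta,\eta}\Big(X^k+\gamma B(\tilde Y-\tilde SX^k)+\beta(X^k-X^{k-1})\Big),\tag{3}$$

where $P_{\theta,\eta}$ is the proximal operator of $\gamma g$, which is single-valued and continuous. Equivalently, $X^{k+1}$ is the unique solution of

$$X^{k+1}-(1+\beta)X^k+\beta X^{k-1}+\gamma\big(\nabla f(X^k)+u_{k+1}\big)=0,\qquad u_{k+1}\in\partial g(X^{k+1}).\tag{4}$$

Unless stated otherwise, all layers share the same parameters.

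## III. Convergence and Acceleration

### A. Exact Convergence Region

**Theorem 1.** *Let $C>\nu$. The sequence (3) converges for every $D$ with $\|A\|_{\rm op}\le C$, every $\hat Y$ and every $X^0$ if and only if*

$$\beta+2\theta\eta<1\qquad\text{and}\qquad\gamma C+2\theta\eta<2(1+\beta).\tag{5}$$

*In that case $\sum_k\|X^{k+1}-X^k\|<\infty$, and the limit $X^\infty$ is critical with $F(X^\infty)\le F(X^0)$.*

*Proof:* See Appendix A.

The assumption $C>\nu$ holds for unit-norm columns and the usual choice $\nu<1$. The inequalities (5) are the stability conditions of scalar linear recursions. Thus changing supports and nonconvexity create no instability beyond what linearization predicts.

The second inequality says that momentum enlarges the admissible step-size. At $\beta=0.9$ it allows a step 19 times larger than (1). The first says that momentum and concavity share one budget. In particular, the admissible momentum tends to zero in the hard-thresholding limit $2\theta\eta\to1$.

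Sufficiency also holds for the nonsymmetric weight of [2], which [1] replaces in order to analyze momentum. If $\tilde S$ has full row rank and no zero column, that weight is $B=\Lambda^{-1}\tilde S^\dagger$, with $\Lambda$ the diagonal part of $\tilde S^\dagger\tilde S$. In the variable $\Lambda^{1/2}X$, the layer has $D=(\tilde S\tilde S^{\mathsf T})^{-1/2}\tilde S\Lambda^{-1/2}$ and row-wise parameters $(\theta\Lambda_{ii}^{1/2},\eta\Lambda_{ii}^{-1/2})$. Their product is unchanged, so the same proof applies with $C$ the spectral radius of $B\tilde S$.

### B. Global Acceleration

For $\rho>0$ with $\rho\ge\nu$, define the proximal gap

$$\Gamma_\rho(X)=F(X)-\min_Z\big\{F(Z)+2\rho\|Z-X\|^2\big\}.$$

It vanishes exactly at critical points. The function in braces is $3\rho$-strongly convex, so its minimizer $Z$ satisfies

$$\xi:=4\rho(X-Z)\in\partial F(Z),\qquad\Gamma_\rho(X)\ge\tfrac{3\rho}2\|X-Z\|^2.\tag{6}$$

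**Theorem 2.** *Let $\nu\le\rho\le C/4$ with $\rho>0$.*

*(a) If $\gamma=1/C$ and $\beta=1-\sqrt{\rho/C}$, then for all pilots, data and initial points,*

$$\sum_{k\ge1}\Gamma_\rho(X^k)\le82\sqrt{C/\rho}\,\big(F(X^0)-F(X^\infty)\big).$$

*(b) For $\nu>0$, there is a group MCP problem with this $\nu$, $\|A\|_{\rm op}\le C$ and $F(0)>0$ on which every network (3) started at zero, with arbitrary layer-dependent parameters, satisfies*

$$\sum_{k\ge1}\Gamma_\rho(X^k)\ge\tfrac1{300}\sqrt{C/\rho}\,F(0).$$

*Proof:* See Appendix B.

Take $\rho=\nu>0$ and $\Delta=F(X^0)-\inf F$. By (6), one of the first $O(1+\sqrt{C\nu}\,\Delta/\varepsilon^2)$ iterates lies within $\varepsilon/(4\nu)$ of a point with a subgradient of norm at most $\varepsilon$. The standard bound without momentum has $C$ in place of $\sqrt{C\nu}$.

### C. Activity Detection and Channel Estimation

Suppose that the nonzero rows of $X^*$ have norm at least $x_{\min}>0$, and that for some $0<\sigma_-\le\sigma_+$,

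$$\sigma_-\|E\|^2\le\|DE\|^2\le\sigma_+\|E\|^2\quad\text{whenever $E$ has at most $r$ nonzero rows.}\tag{7}$$

Let $X^\circ$ be the oracle estimate, which minimizes $f$ over matrices supported on the true rows.

**Theorem 3.** *Set $\eta=1/x_{\min}$, $\lambda=\sigma_-x_{\min}/8$, $\gamma=1/C$, $\beta=1-\sqrt{\sigma_-/(4C)}$ and $X^0=0$. If*

$$\sqrt{\sigma_+}\,\|G\tilde Z\|<\lambda\qquad\text{and}\qquad r>s+16\sigma_+\|\hat Y\|^2/\lambda^2,$$

*then, with $T=1680\sqrt{C/\sigma_-}$,*

$$\|X^k-X^\circ\|^2\le\frac{6\|\hat Y\|^2}{\sigma_-}\,2^{-\lfloor k/T\rfloor}\qquad\text{for all }k.$$

*Moreover, $X^k$ has exactly the row support of $X^*$ for all large $k$.*

*Proof:* See Appendix C.

If the active rows have comparable norms and $\sigma_+/\sigma_-$ is bounded, then $r=O(s)$ suffices. Gaussian pilots with $G=I$ then satisfy (7) with high probability once $L$ exceeds a constant multiple of $s\log(eN/s)$ [19, Ch. 9]. Momentum is active throughout, and intermediate layers may have false positives.

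### D. A Finite-Depth Schedule

For the group LASSO, layer-dependent parameters give a small explicit constant.

**Theorem 4.** *Let $\eta=0$, $K\ge2$ and $\theta_k=\lambda\gamma_k$. Set $\gamma_0=1/C$ and*

$$\beta_k=\frac{k-1}{k+2},\quad\gamma_k=\frac{2(1+\beta_k)}C\quad(1\le k\le K-2),\qquad\beta_{K-1}=\frac{K-2}{2K},\quad\gamma_{K-1}=\frac{2K-1}{KC}.$$

*Then, for every $Z$,*

$$F(X^K)-F(Z)\le\frac{C\|X^0-Z\|^2}{2K^2}.$$

*Proof:* See Appendix D.

The inner layers use Nesterov's familiar momentum coefficient, with a step-size on the boundary of (5).

## IV. Comparison With Existing Guarantees

The table compares worst-case guarantees, with $R$ the distance from $X^0$ to a minimizer. We report no simulations.

| Property | Earlier guarantee | This paper |
|---|---|---|
| Convergence of (3) | Condition (1), bounded iterates [6], [7] | Condition (5), necessary and sufficient |
| Approximate stationarity | Order $\sqrt{C\nu}\,\Delta/\varepsilon^2$ by nested loops [20] | Same order by (3) with constant parameters |
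| Acceleration in JADCE | After support identification, $s=O(\sqrt L)$ [1] | From the start, under (7) |
| Group LASSO gap | $\sim2CR^2/K^2$ [13], $\sim CR^2/K^2$ [14] | $CR^2/(2K^2)$ |

OptISTA is exactly optimal over all smooth convex losses [14]. Theorem 4 is consistent with this because its loss is quadratic.

Three qualifications apply. The method of [20] certifies a small subgradient at its output, whereas Theorem 2 certifies one nearby. Path-following methods [21] keep their iterates sparse and depend on $\sigma_+$ rather than $C$, so Theorem 3 does not dominate them. Finally, the constants in Theorems 2 and 3 are not optimized.

## V. Conclusion

We determined exactly which constant parameters make ALPGM-MM globally convergent. The region coincides with linear stability and is large enough for momentum to accelerate the nonlinear phase of the network. The data-dependent tuning rule of [1] is not covered by this analysis.

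## Appendix

We write $d_k=X^k-X^{k-1}$ and $w_k=X^{k+1}-X^{k-1}=d_{k+1}+d_k$, so that $d_0=0$. With $m=\frac{1+\beta}{2\gamma}$ and $a=\frac{1-\beta}{2\gamma}$, equation (4) becomes

$$m(d_{k+1}-d_k)+aw_k+\nabla f(X^k)+u_{k+1}=0,\tag{8}$$

and (5) reads $2a>\nu$ and $4m>C+\nu$.

### A. Proof of Theorem 1

Steps 1–4 assume (5).

*1) Energy decrease.* Define

$$\begin{aligned}H(X,X')&=F(X)+F(X')+m\|X-X'\|^2-\tfrac12\|X-X'\|_A^2\\&=2f\big(\tfrac{X+X'}2\big)+\|X-X'\|^2_{mI-A/4}+g(X)+g(X')\ \ge0,\end{aligned}\tag{9}$$

and $H_k=H(X^k,X^{k-1})$. Since $f$ is quadratic,

$$\langle\nabla f(X^k),w_k\rangle=f(X^{k+1})-f(X^{k-1})-\tfrac12\|d_{k+1}\|_A^2+\tfrac12\|d_k\|_A^2.$$

By (2), $\langle u_{k+1},w_k\rangle\ge g(X^{k+1})-g(X^{k-1})-\frac\nu2\|w_k\|^2$. Taking the inner product of (8) with $w_k$ therefore gives

$$H_{k+1}\le H_k-(a-\nu/2)\|w_k\|^2.\tag{10}$$

Thus $H_k$ decreases from $H_0=2F(X^0)$ to a limit $H_\infty\ge0$.

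*2) Subgradients and one-step differences.* For $k\ge1$, differentiating (9) and using (8) shows that $\partial H(X^{k+1},X^k)$ contains the pair

$$\begin{aligned}\zeta_k&=\nabla f(X^k)+u_{k+1}+2md_{k+1}=(m-a)w_k,\\\zeta_k'&=\nabla f(X^{k+1})+u_k-2md_{k+1}=(A-2mI)w_k+(m-a)w_{k-1}.\end{aligned}\tag{11}$$

Their difference is $(4mI-A)d_{k+1}+u_{k+1}-u_k$. By (2), its inner product with $d_{k+1}$ is at least $(4m-C-\nu)\|d_{k+1}\|^2$. Hence

$$(4m-C-\nu)\|d_{k+1}\|\le\|(3m-a)I-A\|_{\rm op}\|w_k\|+|m-a|\,\|w_{k-1}\|.\tag{12}$$

*3) Reduction to a bounded set.* Stack $(X,X')$ into one matrix $Q$. We claim that some bounded set contains, for each $Q$ with $H(Q)\le H_0$, a point $\bar Q$ with $H(\bar Q)=H(Q)$ and $\partial H(\bar Q)=\partial H(Q)$. For $\eta=0$, $H$ is coercive and we take $\bar Q=Q$.

Let $\eta>0$. By (9), $H(Q)$ equals $\|\mathcal LQ-Y'\|^2$ plus the penalties of the rows of $Q$, for a fixed linear map $\mathcal L$ and matrix $Y'$. Let $J$ be the set of rows of $Q$ with norm greater than $b$. Let $\mathcal N_J$ be the subspace of $\ker\mathcal L$ supported on $J$, and let $Q_0$ be the component of $Q$ orthogonal to $\mathcal N_J$.

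Both $\mathcal LQ$ and the rows outside $J$ are bounded. Moreover, $\mathcal L$ is injective on matrices supported on $J$ and orthogonal to $\mathcal N_J$. Thus $\|Q_0\|\le R_J$ for a constant $R_J$.

Let $J'\subseteq J$ consist of the rows on which $\mathcal N_J$ is not identically zero. A real vector space is not a finite union of proper subspaces, so we can fix $V_J\in\mathcal N_J$ whose rows in $J'$ all have norm greater than $R_J+b$. Put $\bar Q=Q_0+V_J$.

Then $\mathcal L\bar Q=\mathcal LQ$, and the two matrices agree outside $J'$. On $J'$, both have row norms greater than $b$, where the penalty is constant. So $H(\bar Q+E)=H(Q+E)$ for all small $E$. There are finitely many sets $J$, which proves the claim.

*4) Finite length.* We use the uniform Kurdyka–Łojasiewicz inequality [22, Theorem 3 and Lemma 6]. It states that if a continuous semialgebraic function $H$ equals $h$ on a compact set $\Omega$, then there are $\varepsilon_0>0$ and a continuous concave $\omega:[0,\varepsilon_0)\to[0,\infty)$, with $\omega(0)=0$ and $\omega'>0$ on $(0,\varepsilon_0)$, such that

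$$\omega'(H(Q)-h)\operatorname{dist}(0,\partial H(Q))\ge1$$

whenever $\operatorname{dist}(Q,\Omega)<\varepsilon_0$ and $h<H(Q)<h+\varepsilon_0$.

If some $H_k$ equals $H_\infty$, then $w_j=0$ for $j\ge k$ by (10). Otherwise, let $\Omega$ be the set of limit points of the bounded representatives of $(X^k,X^{k-1})$ from Step 3. Our $H$ is semialgebraic and equals $H_\infty$ on $\Omega$. For large $k$, put $\kappa_k=\omega(H_k-H_\infty)-\omega(H_{k+1}-H_\infty)$. Concavity, (10) and (11) give a constant $c$ with

$$\|w_k\|^2\le c\kappa_k\big(\|w_{k-1}\|+\|w_{k-2}\|\big).$$

Therefore $\|w_k\|\le c\kappa_k+\frac14(\|w_{k-1}\|+\|w_{k-2}\|)$, and the $\kappa_k$ telescope.

In both cases $\sum\|w_k\|<\infty$, and (12) gives $\sum\|d_k\|<\infty$. The limit is a fixed point of (3), hence critical, and $2F(X^\infty)=H_\infty\le2F(X^0)$.

*5) Necessity.* Consider the scalar loss $f(x)=\frac\alpha2(x-y)^2$ with $\nu<\alpha\le C$. Then $F$ is strongly convex. Choose $y$ so that its unique critical point $\bar x$ lies in $(0,b)$. Put $\tau=\gamma\nu$ and $e_k=x^k-\bar x$. Whenever $x^{k+1}\in(0,b)$, equation (4) reads

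$$(1-\tau)e_{k+1}-(1+\beta-\gamma\alpha)e_k+\beta e_{k-1}=0.\tag{13}$$

Its characteristic polynomial $\chi$ satisfies $\chi(1)=\gamma(\alpha-\nu)>0$ and $\chi(-1)=2(1+\beta)-\gamma(\alpha+\nu)$.

Suppose first that $\beta+\tau\ge1$, so $\beta>0$. Take $\alpha$ close enough to $\nu$ that $\chi(-1)>0$. The product of the roots is $\beta/(1-\tau)\ge1$, and the number of real roots in $(-1,1)$, counted with multiplicity, is even. So both roots have modulus at least one.

A convergent trajectory tends to $\bar x$ and eventually obeys (13), which forces $e_k=0$ for all large $k$. Running (13) backwards gives $e_0=0$. Hence the trajectory from $x^0=0$ does not converge.

Suppose next that $\beta+\tau<1$ and $\gamma C+\tau\ge2(1+\beta)$. Take $\alpha=2(1+\beta)/\gamma-\nu\in(\nu,C]$. The roots are $-1$ and $z_0=-\beta/(1-\tau)\in(-1,0]$. For small $e_{-1}=e_0\ne0$, the solution of (13) keeps $x^k$ in $(0,b)$, so it is the trajectory of (3). It satisfies $e_k-z_0e_{k-1}=(-1)^k(1-z_0)e_0$ and does not converge. ∎

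If $C>1$, these examples can be realized with unit-norm pilots. For large $n$, take $A=(1-c)I_n+c\mathbf 1\mathbf 1^{\mathsf T}$ with $c=(\alpha-1)/(n-1)$, and $\hat Y=yD\mathbf 1$. Multiples of $\mathbf 1$ then follow the scalar iteration.

### B. Proof of Theorem 2

*1) Bound on the motion.* For part (a), divide $F$ by $C$, so that $C=\gamma=1$. Put $\delta=1-\beta\le\frac12$, so $\nu\le\rho=\delta^2$. Condition (5) holds, and $a-\nu/2\ge\delta/4$. Let $h_k=H_k-2F(X^\infty)$, with the conventions $h_k=h_0$ and $w_k=0$ for $k<0$.

Inequality (12) gives

$$(1+2\beta-\nu)\|d_{k+1}\|\le(1+2\beta)\|w_k\|+\beta\|w_{k-1}\|.$$

This also holds for $k=0$, since $d_1=w_0$. As $1+3\beta\le\frac32(1+2\beta-\nu)$, Minkowski's inequality and (10) yield

$$\sum_{j\ge k}\|d_j\|^2\le\frac94\sum_{j\ge k-2}\|w_j\|^2\le\frac{9h_{k-2}}\delta.\tag{14}$$

*2) Descent of the envelope.* Define

$$\Phi(p)=\min_Z\{F(Z)+\rho\|Z-p\|^2\},\qquad p_k=X^k+\frac\beta\delta d_k,\qquad\Psi_k=\Phi(p_k)-\beta^2\|d_k\|^2.$$

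Taking $Z=X^k$ shows that $\Psi_k\le F(X^k)$. The function $\Phi$ is continuous, and the critical point $X^\infty$ minimizes the convex function $F+\rho\|\cdot-X^\infty\|^2$. Hence $\Psi_k\to F(X^\infty)$.

Write $X=X^{k+1}$, and let $Z$ attain $\Phi(p_k)$. By (4), $\nabla f(X^k)+u_{k+1}=-\delta(p_{k+1}-p_k)$. Convexity of $f$ at $X^k$ and (2) at $X$ give

$$F(X)-F(Z)-\tfrac\rho2\|Z-X\|^2\le\tfrac12\|d_{k+1}\|^2+\delta\langle p_{k+1}-p_k,Z-X\rangle.\tag{15}$$

For the right side, use the identity

$$2\langle p_{k+1}-p_k,Z-X\rangle=\|Z-p_k\|^2-\|Z-p_{k+1}\|^2+\|p_{k+1}-X\|^2-\|p_k-X\|^2.$$

The first difference is at most $(\Phi(p_k)-\Phi(p_{k+1}))/\rho$. Also, $\delta(p_{k+1}-X)=\beta d_{k+1}$ and $\delta(p_k-X)=\beta d_k-\delta d_{k+1}$. Expanding the last square gives

$$\delta\langle p_{k+1}-p_k,Z-X\rangle\le\frac{\Psi_k-\Psi_{k+1}}{2\delta}+\frac{\|d_k\|^2+\|d_{k+1}\|^2}2.$$

For the left side of (15), every $Z'$ satisfies

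$$F(Z)+\tfrac\rho2\|Z-X\|^2\le\Phi(p_k)+\rho\|p_k-X\|^2\le F(Z')+2\rho\|Z'-X\|^2+3\rho\|p_k-X\|^2.$$

By convexity, $\rho\|p_k-X\|^2\le\beta\|d_k\|^2+\delta\|d_{k+1}\|^2$. Combining these bounds, we obtain

$$\Gamma_\rho(X^{k+1})\le\frac{\Psi_k-\Psi_{k+1}}{2\delta}+\big(\tfrac12+3\beta\big)\|d_k\|^2+(1+3\delta)\|d_{k+1}\|^2.$$

The last two coefficients add up to $9/2$. Summing and applying (14) gives

$$\sum_{j>k}\Gamma_\rho(X^j)\le\frac{F(X^k)-F(X^\infty)+81h_{k-2}}{2\delta}.\tag{16}$$

Part (a) is the case $k=0$, since $h_0=2(F(X^0)-F(X^\infty))$.

*3) Lower bound.* We use the classical tridiagonal chain of Nemirovski and Nesterov. Let $M=1$ and $n=\lfloor\sqrt{C/\rho}\rfloor$. On $\mathbb R^{2n}$, set $(Dx)_i=\frac{\sqrt C}2(x_i-x_{i-1})$ with $x_0=0$, and $\hat Y=\frac{\sqrt C}2\mathbf 1$. Then $\|A\|_{\rm op}\le C$ and $\|D^{-1}\|_{\rm op}^2\le16n^2/C$.

The matrix $A$ is tridiagonal, and $D^{\mathsf T}\hat Y$ is supported on the last coordinate. So $X^k$ is supported on the last $k$ coordinates, whatever the parameters. For $k\le n$, this gives $f(X^k)\ge F(0)/2$.

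Compare $X^k$ with $Z=X^k+t(D^{-1}\hat Y-X^k)$. We have $f(Z)=(1-t)^2f(X^k)$ and $2\rho\|Z-X^k\|^2\le64t^2f(X^k)$. With $t=1/65$,

$$\Gamma_\rho(X^k)\ge f(X^k)/65-\sup g\ge F(0)/130-n\lambda^2/\nu.$$

Choose $\lambda$ small and $\eta=\nu/(2\lambda)$, so that this is at least $F(0)/150$. Summing over $1\le k\le n$ and using $n\ge\frac12\sqrt{C/\rho}$ proves (b). ∎

### C. Proof of Theorem 3

The parameters are those of Theorem 2(a), with $\rho=\nu=\sigma_-/4$ and $b=x_{\min}/2$.

*1) The oracle estimate is critical.* By (7), $\|X^\circ-X^*\|\le\|G\tilde Z\|/\sqrt{\sigma_-}<x_{\min}/8$. The active rows of $X^\circ$ thus have norm greater than $b$, and the gradients of both $f$ and $g$ vanish on them. The residual has norm at most $\|G\tilde Z\|$, so every other row of $\nabla f(X^\circ)$ has norm strictly below $\lambda$. Hence $0\in\partial F(X^\circ)$.

*2) Proximal points are sparse.* Let $F(X)\le\|\hat Y\|^2$, and take $Z$ and $\xi=\sigma_-(X-Z)$ from (6). Then

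$$f(Z)+g(Z)+\|\xi\|^2/(2\sigma_-)\le\|\hat Y\|^2.$$

Each row of $Z$ with norm at least $b/2$ contributes at least $3\lambda^2/(2\sigma_-)$ to $g(Z)$. There are therefore at most $16\sigma_+g(Z)/\lambda^2$ such rows.

On every other nonzero row, the penalty gradient $\xi-\nabla f(Z)$ has norm greater than $\lambda/2$. For any set $J$ of at most $r$ of these rows, (7) gives

$$|J|\lambda^2/4\le2\|\xi\|^2+4\sigma_+f(Z)\le4\sigma_+\big(\|\xi\|^2/(2\sigma_-)+f(Z)\big).$$

The two counts total at most $16\sigma_+\|\hat Y\|^2/\lambda^2<r-s$. In particular $|J|=r$ is impossible, so $J$ can be taken to contain all the remaining nonzero rows. Thus (7) applies to $Z-X^\circ$.

*3) Error bounds.* Expand $f$ and apply (2) and (7), first at $X^\circ$ and then at $Z$. This gives

$$\tfrac{3\sigma_-}8\|Z-X^\circ\|^2\le F(Z)-F(X^\circ)\le\langle\xi,Z-X^\circ\rangle-\tfrac{3\sigma_-}8\|Z-X^\circ\|^2\le\tfrac{2\sigma_-}3\|X-Z\|^2.$$

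Since $F(X)=\Gamma_\rho(X)+F(Z)+\frac{\sigma_-}2\|X-Z\|^2$, inequality (6) yields

$$\tfrac{3\sigma_-}{16}\|X-X^\circ\|^2\le F(X)-F(X^\circ)\le5\Gamma_\rho(X).\tag{17}$$

*4) Linear rate.* Normalize $C=1$ as in Appendix B. Since $\frac12\le m\le1$,

$$F(X^k)+F(X^{k-1})\le H_k\le F(X^k)+F(X^{k-1})+\|d_k\|^2.$$

Thus $F(X^k)\le H_0=\|\hat Y\|^2$, and (17) applies to every iterate and to the limit. As $\Gamma_\rho(X^\infty)=0$, we get $X^\infty=X^\circ$. It follows that $0\le F(X^k)-F(X^\circ)\le h_k\le h_{k-2}$. By (14), (16) and (17),

$$\sum_{j\ge k+2}h_j\le10\sum_{j>k}\Gamma_\rho(X^j)+\sum_{j\ge k}\|d_j\|^2\le\frac{419}\delta h_{k-2}.$$

The sequence $h_k$ is nonincreasing, so it at least halves every $\lceil838/\delta\rceil+3\le840/\delta=T$ layers. The error bound follows from (17) and $h_0\le\|\hat Y\|^2$.

Finally, by Step 1, the input to $P_{\theta,\eta}$ on each inactive row converges to a vector of norm below $\theta$. These rows are eventually zero, while the active rows have nonzero limits. ∎

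### D. Proof of Theorem 4

*1) Reformulation.* Normalize $C=1$. The function $\hat g(X)=g(X)-g(Z)+\langle\nabla f(Z),X-Z\rangle$ is convex, vanishes at $Z$, and satisfies

$$F(X)-F(Z)=\hat g(X)+\tfrac12\|X-Z\|_A^2.$$

Let $v_k=u_k+\nabla f(Z)\in\partial\hat g(X^k)$. Put $e_k=X^k-Z$ for $k<K$, and define $e_K$ by

$$(K+1)e_K+(K-1)e_{K-1}=2K(X^K-Z).$$

The layers become $e_1=(I-A)e_0-v_1$ and, for $1\le k\le K-1$,

$$(k+2)e_{k+1}-(2k+1)(I-2A)e_k+(k-1)e_{k-1}+2(2k+1)v_{k+1}=0.\tag{18}$$

*2) Penalty terms.* Let $t_k=k(k+1)/2$, $q_0=e_1$, and $q_k=t_{k+1}e_{k+1}-t_{k-1}e_{k-1}$ for $k\ge1$. For $0\le k\le K-2$, the subgradient inequalities from $X^{k+1}$ to $Z$ and to $X^{k-1}$ give

$$\langle v_{k+1},q_k\rangle\ge t_{k+1}\hat g(X^{k+1})-t_{k-1}\hat g(X^{k-1}).$$

For the last layer, $q_{K-1}=K^2(X^K-Z)-t_{K-1}e_{K-1}-t_{K-2}e_{K-2}$ and $K^2\ge t_{K-1}+t_{K-2}$. In the same way,

$$\langle v_K,q_{K-1}\rangle\ge K^2\hat g(X^K)-t_{K-1}\hat g(X^{K-1})-t_{K-2}\hat g(X^{K-2}).$$

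Since $t_{-1}=t_0=0$, these inequalities sum to

$$\sum_{k=0}^{K-1}\langle v_{k+1},q_k\rangle\ge K^2\hat g(X^K).\tag{19}$$

*3) Quadratic terms.* For $k\ge1$, define

$$z_k^\pm=\tfrac12\big((k+1)e_k\mp(k-1)e_{k-1}\big),\qquad V_k=\|z_k^+\|_{I-A}^2+\|z_k^-\|_A^2.$$

Here $z_k^+$ is the usual auxiliary sequence in proofs of Nesterov acceleration [13], and $z_k^-$ is its sign-alternated counterpart. Substitution and (18) give

$$q_k=(k+1)z_{k+1}^\pm\pm kz_k^\pm,\qquad-(2k+1)v_{k+1}=(I-A)(z_{k+1}^+-z_k^+)+A(z_{k+1}^-+z_k^-).$$

Every positive semidefinite inner product satisfies

$$\langle p-q,(k+1)p+kq\rangle=\tfrac{2k+1}2\big(\|p\|^2-\|q\|^2\big)+\tfrac12\|p-q\|^2.$$

Applying this with $I-A$ and with $A$ yields $2\langle v_{k+1},q_k\rangle\le V_k-V_{k+1}$ for $k\ge1$. Since $V_1=\|e_1\|^2$, we also have

$$2\langle v_1,q_0\rangle=2\langle(I-A)e_0,e_1\rangle-2\|e_1\|^2\le\|e_0\|^2-V_1.$$

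Summing and using (19), we obtain $2K^2\hat g(X^K)+V_K\le\|e_0\|^2$. Finally, $V_K\ge\|z_K^-\|_A^2=K^2\|X^K-Z\|_A^2$, which proves the theorem. ∎

## References

[1] Y. Zou, Y. Zhou, X. Chen, and Y. C. Eldar, "Proximal gradient-based unfolding for massive random access in IoT networks," arXiv:2212.01839.

[2] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," *ICLR*, 2019.

[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Hyperparameter tuning is all you need for LISTA," *NeurIPS*, 2021.

[4] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[5] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, 2010.

[6] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, 2014.

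[7] P. Ochs, "Local convergence of the heavy-ball method and iPiano for non-convex optimization," *J. Optim. Theory Appl.*, 2018.

[8] İ. Bayram, "On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty," *IEEE Trans. Signal Process.*, 2016.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[11] P. Ochs, T. Brox, and T. Pock, "iPiasco: Inertial proximal algorithm for strongly convex optimization," *J. Math. Imaging Vis.*, 2015.

[12] S. Kassing and S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality," arXiv:2410.16849.

[13] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

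[14] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704.

[15] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, 1989.

[16] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[17] V. V. Mai and M. Johansson, "Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization," *ICML*, 2020.

[18] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, 2012.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] W. Kong, J. G. Melo, and R. D. C. Monteiro, "Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs," *SIAM J. Optim.*, 2019.

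[21] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Ann. Statist.*, 2014.

[22] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.
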